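# A Budget Can Destroy the Stackelberg Equilibrium of an Epidemic Mean Field Game: A Sharp Threshold for Small Outbreaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A government that pays for distancing from a limited budget may have no best policy. We show this in the Stackelberg mean-field game of Liu and Dayanıklı with permanent immunity. Let $\bar\lambda^{\mathsf S},\bar\lambda^{\mathsf I}$ be the recommended socialization levels of susceptible and infected agents, let $K^{\mathsf S},K^{\mathsf I}$ weight deviations from them, and set $\varrho=\bar\lambda^{\mathsf I}\sqrt{K^{\mathsf I}/K^{\mathsf S}}$. Suppose that the initial prevalence $\varepsilon$ is small, the weight on infections is $O(\varepsilon^{-2})$, and deviations from the recommended vaccination rate are heavily penalized. In this regime the threshold for existence is $\varrho=1$. If $\varrho<1$ and $\varrho\ne\bar\lambda^{\mathsf S}$, a Stackelberg equilibrium exists on any given horizon and for every budget. If $\varrho>1$, there is an open set of parameters on which the agents' Nash equilibrium is unique under every policy, yet no Stackelberg equilibrium exists. The government then approaches its optimal cost only through ever faster changes of guidelines. A slack budget restores existence.

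## I. Introduction

A regulator can slow an epidemic by restricting the healthy or by isolating the sick. Transmission depends on the product of the two groups' contact levels, so each measure lowers the return on the other. It may therefore be cheaper to use the measures in turn than together, even when each has a strictly convex cost.

In the control literature, rapid alternation between lockdown and work has been proposed as a mitigation strategy [2], and nonconvexity is a recognized obstacle in epidemic planning [3]. It is also classical that nonconvex control problems may have only relaxed, or chattering, solutions [4].

Stackelberg mean-field games (MFGs) add the Nash response of the population to the regulator's problem. They were applied to epidemics in [5]. Existence results are available for other leader problems, including contracting with competing agents [6] and, in relaxed form, disclosure of information [7].

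The closest work is that of Liu and Dayanıklı [1], whose government chooses guidelines and vaccination under a soft budget constraint. They derive necessary conditions for a Stackelberg mean-field equilibrium (SMFE). They then solve these conditions on horizons short enough for the Hamiltonian to be convex in the two guidelines. We ask what happens once this convexity is lost: *does the government still have a best policy, and does the answer depend on its budget?*

We make three contributions, all under permanent immunity. First, we prove existence of an ordinary (non-relaxed) SMFE on arbitrary horizons, for small outbreaks or small private infection costs, under explicit conditions on the weights and the budget. The Hamiltonian need not be convex. Second, we prove nonexistence on an open set of parameters. For small outbreaks with a large vaccination weight, the two results meet at $\varrho=1$. Third, in the limit of that regime, we show that capping the total variation of the susceptible guideline at $N$ costs an amount of exact order $N^{-2}$ in our examples.

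Two of the ideas are borrowed. The existence proof uses hidden convexity of the kind known for pairs of quadratic functions [8]. The stability of nonexistence rests on the generalized Legendre–Clebsch sign from the theory of singular arcs [9]. For total variation as a remedy for chattering, see [10]. What is specific to this model is that the shadow price of the budget pushes a guideline against its upper bound, and this can destroy the hidden convexity.

Section II states the model and Section III gives the results. Section IV works out an example based on the parameters of [1], and Section V concludes. Two longer proofs are in the appendices.

## II. Model Formulation

We use the model of [1] with no waning of immunity, as in the experiments there. Write $(x,y,z)$ for the guidelines $(\lambda^{\mathsf S},\lambda^{\mathsf I},\lambda^{\mathsf R})$ and $v$ for the vaccination rate. A *policy* is a measurable map
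$$\theta=(x,y,z,v):[0,T]\to[0,1]^3\times[0,V].$$
The susceptible and infected proportions are $s$ and $i$, with $s_0=1-\varepsilon$ and $i_0=\varepsilon\in(0,1)$. We put $\xi=\log(i/\varepsilon)$.

All rates and weights are positive. The agents' infection cost is $c$, and the government's weight on infections is written $K^p=\kappa/\varepsilon^2$. Constants $C$ and smallness thresholds may depend on upper bounds for $c$ and $\kappa$. They never depend on $\varepsilon$, the vaccination weight $K^v$ or the budget $b_0$, and they are locally uniform in all other parameters.

### A. Minor Agents' Game

An agent chooses a socialization level in $[0,1]$. She pays its squared distance from the guideline for her state, plus $c$ per unit time while infected. A susceptible agent at level $\alpha$ is vaccinated at rate $v$ and infected at rate $\beta\alpha Z$, where $Z$ is the aggregate socialization of the infected. Recovery occurs at rate $\gamma$. In a mean-field Nash equilibrium (MFNE), the agents' optimal response to $Z$ reproduces $Z$.

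Infected and recovered agents follow their guidelines, so $Z=yi$. Their values are $U_t=c(1-e^{-\gamma(T-t)})/\gamma$ and $0$. The value of a susceptible agent solves
$$-\dot u=\min_{\alpha\in[0,1]}\{(x-\alpha)^2+2ky\alpha\}-vu,\qquad u_T=0,\qquad k:=\tfrac12\beta i(U-u).\tag{1}$$
Following the guideline costs her at most $U_t$, so $0\le u\le U$. The minimizer is therefore $\alpha=(x-ky)_+$, and an MFNE is a solution of
$$\dot s=-(\beta\alpha yi+v)s,\qquad \dot\xi=\beta\alpha ys-\gamma,\qquad \dot u=vu-(x^2-\alpha^2)\tag{2}$$
with these boundary conditions and $0\le u\le U$.

**Proposition II.1.** *If $c\varepsilon$ is small enough, every policy induces a unique MFNE. It satisfies $i\le C\varepsilon$ and $0\le k\le Cc\varepsilon$.*

*Proof.* Given a continuous $u$ with $0\le u\le U$, solve the first two equations of (2). Then $i\le\varepsilon e^{\beta T}$, which gives the bounds. Let $\tilde u$ solve (1) with this $i$. For two inputs, Grönwall's inequality gives $\|\delta\xi\|_\infty\le C\varepsilon\|\delta u\|_\infty$ and $\|\delta\tilde u\|_\infty\le Cc\varepsilon\|\delta\xi\|_\infty$. Hence $u\mapsto\tilde u$ is a contraction. ∎

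### B. The Principal's Problem

The recommended levels are $\bar x,\bar y,\bar z\in(0,1)$ and $\bar v\in(0,V)$. The government's reputational cost and spending rate are
$$\Phi=\tfrac12\big[K^{\mathsf S}(x-\bar x)^2+K^{\mathsf I}(y-\bar y)^2+K^{\mathsf R}(z-\bar z)^2+K^v(v-\bar v)^2\big],$$
$$m=m^{\mathsf S}(1-x)s+m^{\mathsf I}(1-y)i+m^{\mathsf R}(1-z)(1-s-i)+m^vvs.$$
With $M_t=\int_0^tm$ and a budget $b_0>0$, its objective is
$$J(\theta)=\int_0^T(K^pi^2+\Phi)\,dt+\Psi(M_T),\qquad \Psi(M)=K^b(M-b_0)_+^2.$$

**Definition II.2.** An SMFE is a policy that minimizes $J$.

We have $m\le\bar m:=\max(m^{\mathsf S},m^{\mathsf I},m^{\mathsf R})+m^vV$, and we call the budget *slack* if $b_0\ge\bar mT$. Throughout,
$$\varrho=\bar y\sqrt{K^{\mathsf I}/K^{\mathsf S}}.$$

## III. Main Theoretical Results

### A. Necessary Conditions

As in [1], we treat the agents' value as a state of the principal. To remove the kink in $(x-ky)_+$, replace the control $x$ by $\zeta\in[-1,1]$ through
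$$\alpha=\zeta_+(1-ky),\qquad x=\alpha+(1-\zeta_-)ky.$$
For $0\le k<1$ this covers every $x\in[0,1]$ and gives $\alpha=(x-ky)_+$. Then (2) and $\dot M=m$ form a control system that is smooth in the state $(s,\xi,u,M)$. We consider it in the region $|k|\le\frac12$, with $u_0$ free and $u_T=0$. Its Hamiltonian is
$$H=\kappa e^{2\xi}+\Phi+\mu m-\varphi(\beta\alpha yi+v)s+q(\beta\alpha ys-\gamma)+Q(x^2-\alpha^2-vu).$$

An *extremal* is a trajectory of this system, together with a solution of
$$\begin{gathered}\dot\varphi=-\partial_sH,\qquad\dot q=-\partial_\xi H,\qquad\dot Q=\partial_uH,\\ \varphi_T=q_T=Q_0=0,\qquad\mu=\Psi'(M_T),\end{gathered}\tag{3}$$
whose control minimizes $H$ at almost every time. This is the optimality system of [1] in other coordinates, with the control constraints retained. The constant $\mu\ge0$ is the shadow price of the budget.

A *relaxed* control is a measurable family of probability measures $\nu_t$ on the control set, against which the dynamics and running cost are averaged. In a relaxed extremal, (3) is averaged too, and $\nu_t$ is carried by the minimizers of $H$.

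We use three standard facts about systems that are smooth in the state and have a compact control set [4].

- If the constraints are closed and the admissible relaxed trajectories form a nonempty bounded set, a relaxed minimizer exists.
- An ordinary or relaxed minimizer that does not touch the state constraints satisfies the maximum principle, with multipliers not all zero.
- Without terminal or state constraints, a relaxed trajectory and its cost can be approximated by ordinary ones.

**Proposition III.1.** *Let $c\varepsilon$ be small enough. Every SMFE is an extremal, and some relaxed extremal has cost at most $\inf J$. Every relaxed extremal satisfies*
$$\mu+|\varphi|+|\dot\varphi|+|q|+|\dot q|\le C,\qquad |Q|+|\dot Q|+|\dot k|\le C\varepsilon,\qquad 0\le k\le Cc\varepsilon.\tag{4}$$
*Its controls $z,v$ are ordinary and Lipschitz, with $|\dot z|\le C$ and $|v-\bar v|+|\dot v|\le C/K^v$.*

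*Proof.* On any admissible trajectory, ordinary or relaxed, $|x^2-\alpha^2|\le C|k|$. Thus $D=U-u$ satisfies $\dot D=\dot U-vU+O(|D|)$ and $D_T=0$. Since $\dot U<0$, we get $D\ge0$. It follows that $k\ge0$, $x\ge\alpha$ and $u\ge0$, and so $k\le Cc\varepsilon$. The constraint $|k|\le\frac12$ is therefore inactive, and the ordinary admissible trajectories are exactly the MFNE of policies. A relaxed minimizer exists, and the maximum principle applies to it and to every SMFE.

Let $H_k$ be the derivative of $H$ through $k$ at fixed control. The adjoint equations are
$$\begin{aligned}\dot\varphi&=-\mu\,\partial_sm+v\varphi-\beta\alpha y(q-i\varphi),\\ \dot q&=-2\kappa e^{2\xi}-\mu i\,\partial_im+\beta\alpha ysi\varphi-kH_k,\\ \dot Q&=-vQ-\tfrac12\beta iH_k.\end{aligned}$$
Here $\mu\le2K^b\bar mT$ and $|H_k|\le C(1+|\varphi|+|q|+|Q|)$. Grönwall's inequality, applied backward and then forward, yields
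$$\|\varphi\|_\infty+\|q\|_\infty\le C(1+c\varepsilon\|Q\|_\infty),\qquad \|Q\|_\infty\le C\varepsilon(1+\|\varphi\|_\infty+\|q\|_\infty).$$
For small $c\varepsilon$, these inequalities and the differential equations give (4).

If the multiplier of the cost were zero, then $\mu=0$ and the same inequalities would hold without the terms $1$. All multipliers would vanish, which is excluded. So the multiplier of the cost can be taken equal to one.

Finally, $H$ is a strictly convex quadratic in $(z,v)$, with no terms coupling them to $(\zeta,y)$. Its minimizers are the projections of
$$\bar z+\mu m^{\mathsf R}(1-s-i)/K^{\mathsf R}\qquad\text{and}\qquad\bar v+(\varphi s+Qu-\mu m^vs)/K^v$$
onto $[0,1]$ and $[0,V]$. The last claims follow. ∎

### B. Existence

The part of $H$ that depends on the two main guidelines is
$$G(x,y)=\tfrac12K^{\mathsf S}(x-A)^2+\tfrac12K^{\mathsf I}(y-\hat y)^2+P\alpha y+Q(x^2-\alpha^2),$$
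where
$$A=\bar x+\frac{\mu m^{\mathsf S}s}{K^{\mathsf S}},\qquad\hat y=\bar y+\frac{\mu m^{\mathsf I}i}{K^{\mathsf I}},\qquad P=\beta s(q-i\varphi).$$
The budget thus raises the effective target for susceptibles from $\bar x$ to $A$, which may exceed $1$.

Assume (4) with $c\varepsilon$ small. For $x<ky$ we have $\partial_xG=(K^{\mathsf S}+2Q)x-K^{\mathsf S}A<0$. Hence all minimizers lie in the trapezoid $ky\le x\le1$, $0\le y\le1$, on which $x=\alpha+ky$. Define
$$\tilde K=K^{\mathsf I}+(K^{\mathsf S}+2Q)k^2,\qquad y^{(0)}=\frac{K^{\mathsf I}\hat y+K^{\mathsf S}Ak}{\tilde K},\qquad \Pi=\frac{P+(K^{\mathsf S}+2Q)k}{\sqrt{K^{\mathsf S}\tilde K}},$$
and rescale by $Y=y\sqrt{\tilde K/K^{\mathsf S}}$ and $\hat\varrho=y^{(0)}\sqrt{\tilde K/K^{\mathsf S}}$. On the trapezoid, $G/K^{\mathsf S}$ equals, up to a constant,
$$g(\alpha,Y)=\tfrac12\alpha^2+\tfrac12Y^2+\Pi\alpha Y-A\alpha-\hat\varrho Y.\tag{5}$$
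This is convex only for $|\Pi|\le1$. The next lemma needs no bound on $\Pi$.

**Lemma III.2.** *Assume (4) with $c\varepsilon$ small. Then $G$ has a unique minimizer in each of the following cases:*

*(a) $\hat\varrho<\min(A,1)$;*

*(b) $A<\hat\varrho$ and $y^{(0)}\le1$.*

*Proof.* For $|\Pi|<1$ use strict convexity.

Let $\Pi\ge1$. In case (a), put $a=\min(A,1)$. Then
$$g(\alpha,Y)-g(a,0)=\tfrac12(\alpha+Y-a)^2+(A-a)(a-\alpha)+(a-\hat\varrho)Y+(\Pi-1)\alpha Y.$$
Every term is nonnegative because $\alpha\le1$, and the sum vanishes only at $(a,0)$. In case (b), the point $(0,\hat\varrho)$ is feasible, and
$$g(\alpha,Y)-g(0,\hat\varrho)=\tfrac12(\alpha+Y-\hat\varrho)^2+(\hat\varrho-A)\alpha+(\Pi-1)\alpha Y$$
is positive at every other feasible point.

Let $\Pi\le-1$. Then $g$ strictly decreases in the direction $(1,1)$, so each minimizer has $x=1$ or $y=1$. The coefficient $P+2kQ$ of $xy$ in $G$ is negative, and $G$ is strictly convex on each of these two edges. Two distinct minimizers would therefore be $(1,y')$ and $(x',1)$ with $x',y'<1$. But $(x',y')$ lies in the trapezoid and
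$$G(1,1)+G(x',y')-G(1,y')-G(x',1)=(P+2kQ)(1-x')(1-y')<0,$$
which contradicts their minimality. ∎

**Theorem III.3.** *Fix any horizon $T$ and upper bounds for $c$ and $\kappa$. An SMFE exists in each of the following cases.*

*(i) The budget is slack, $\varrho\ne\bar x$, and $c\varepsilon$ is small enough.*

*(ii) The budget is arbitrary, $\varrho<\bar x$, and $\varepsilon$ is small enough.*

*(iii) The budget is arbitrary, $\bar x<\varrho<1$, and $\varepsilon$ and $1/K^v$ are small enough.*

*It can be chosen continuous in (i) and (ii), and with at most one discontinuity in (iii).*

Case (i) covers outbreaks of any size when $c$ is small.

*Proof.* Take the relaxed extremal from Proposition III.1 whose cost is at most $\inf J$. If $G$ has a unique minimizer for almost every $t$, this extremal comes from an ordinary policy, which is then an SMFE. A unique minimizer also depends continuously on the coefficients of $G$. It remains to check uniqueness.

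In (i), $\mu=0$. Thus $A=\bar x$, $\hat\varrho=\varrho+O(c\varepsilon)$ and $y^{(0)}=\bar y+O(c\varepsilon)$, and Lemma III.2 applies at all times.

In (ii) and (iii), $A\ge\bar x$, $\hat\varrho=\varrho+O(\varepsilon)<1$ and $y^{(0)}=\bar y+O(\varepsilon)<1$. The lemma applies unless $A_t=\hat\varrho_t$, which is impossible in (ii).

Suppose equality occurs at some time in (iii). Then $\mu m^{\mathsf S}/K^{\mathsf S}\ge(\varrho-\bar x)/2$. For large $K^v$ we have $v\ge\bar v/2$, so on all of $[0,T]$
$$\dot A\le-\tfrac14(\varrho-\bar x)\bar vs\le-1/C.$$
On the other hand, $\hat\varrho$ is a smooth function of $(A,Q,k,\hat y)$ that does not depend on $(A,Q)$ when $k=0$. By (4), its time derivative is $O(\varepsilon)$. Hence $A-\hat\varrho$ is strictly decreasing and vanishes only once. ∎

### C. Nonexistence

**Theorem III.4.** *Fix $\beta,\gamma,c,V$, the unit costs $m^{\mathsf S},m^{\mathsf I},m^{\mathsf R},m^v$, the levels $\bar x,\bar y,\bar z$ and the weights $K^{\mathsf S},K^{\mathsf I},K^{\mathsf R},K^b$. Assume*
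$$\beta\bar y\,(1-1/\varrho)>\gamma.\tag{6}$$
*For every sufficiently large $T$ there are $\bar v,\kappa,b_0$ such that the following hold when $\varepsilon$ and $1/K^v$ are small enough and $K^p=\kappa/\varepsilon^2$.*

*(a) Every policy induces a unique MFNE.*

*(b) There is no ordinary extremal, and hence no SMFE.*

*(c) Along every minimizing sequence, the total variation of $(x,y)$ tends to infinity.*

*For this $T$, the conclusions persist on a neighborhood of the listed parameters and of $(\bar v,\kappa,b_0)$. The neighborhood does not depend on $\varepsilon$ or $K^v$.*

For any $\varrho>1$, condition (6) holds once $\beta/\gamma$ is large. The bound $\varrho<1$ in Theorem III.3(iii) therefore cannot be raised. Moreover, by Theorem III.3(i), increasing $b_0$ alone restores existence in these examples. Part (b) also shows that no iteration based on pointwise minimization of the Hamiltonian can have a fixed point there.

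We prepare the proof by studying the limit $\varepsilon=0$, $K^v=\infty$.

**The limit problem.** Here $s_t=e^{-\bar vt}$, $\alpha=x$, and $\dot\xi=\beta sxy-\gamma$ with $\xi_0=0$. The cost is
$$J^0=\int_0^T(\kappa e^{2\xi}+\Phi)\,dt+\Psi(M_T),$$
with $v=\bar v$ and $i=0$ in $\Phi$ and $m$. A relaxed extremal $\nu^*$ is carried by the minimizers of
$$h_t=\Phi+\mu m+\beta s_tq_t\,xy,\qquad\text{where}\quad\dot q=-2\kappa e^{2\xi^*},\quad q_T=0,\quad\mu=\Psi'(M_T^*).$$
For any other relaxed control $\nu$, put $\Delta=\xi-\xi^*$. Integrating $q\dot\Delta$ by parts gives
$$\begin{aligned}J^0(\nu)-J^0(\nu^*)={}&\int_0^T\Big(\int h_t\,d\nu_t-\min h_t\Big)dt+\kappa\int_0^Te^{2\xi^*}(e^{2\Delta}-1-2\Delta)\,dt\\&+\big[\Psi(M_T)-\Psi(M_T^*)-\mu(M_T-M_T^*)\big].\end{aligned}\tag{7}$$
All three terms are nonnegative, so every relaxed extremal is optimal. If $\nu$ is also a relaxed extremal, all three vanish. Hence *the triple $(\xi^*,q,\mu)$ is the same for all relaxed extremals of the limit problem.*

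Put $\tilde\beta=\beta\sqrt{K^{\mathsf S}/K^{\mathsf I}}$. The $(x,y)$-part of $h_t/K^{\mathsf S}$ is (5), with $\hat\varrho=\varrho$ and $\Pi=\tilde\beta sq/K^{\mathsf S}$. Writing $W_t=\int xY\,d\nu^*_t$, we have $\dot\xi^*=\tilde\beta sW-\gamma$.

**Two competing modes.** Let $\varrho>1$ and suppose that
$$\varrho<A<\tfrac12(1+\varrho^2).\tag{8}$$
Define $Y_*=\sqrt{1+\varrho^2-2A}\in(0,\varrho-1)$ and $\Pi_*=\varrho-Y_*>1$. At $\Pi=\Pi_*$, expansion gives
$$g(x,Y)+\tfrac12\varrho^2=\tfrac12(Y-\varrho+\Pi_*x)^2+\tfrac12(\Pi_*^2-1)\,x(1-x).\tag{9}$$
There are exactly two minimizers.

- *Mode 0* is $(x,Y)=(0,\varrho)$. Susceptibles are locked down and the infected are left at their recommended level.
- *Mode 1* is $(x,Y)=(1,Y_*)$. Susceptibles are unrestricted and the infected are isolated more strictly.

Changing $\Pi$ adds $(\Pi-\Pi_*)xY$ to (9). Comparison with the two modes shows that every minimizer satisfies
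$$xY=0\ \text{ if }\Pi>\Pi_*,\qquad xY\ge Y_*\ \text{ if }\Pi<\Pi_*.\tag{10}$$

**A persistent tie.** Prescribe $\mu>0$ so that $A_t=\bar x+\mu m^{\mathsf S}s_t/K^{\mathsf S}$ satisfies (8) on $[0,T]$. The modes tie when $q_t$ equals
$$q^\circ_t:=K^{\mathsf S}\Pi_*(A_t)/(\tilde\beta s_t).$$
Using $\dot A=-\bar v(A-\bar x)$, $d\Pi_*/dA=1/Y_*$ and $A=\Pi_*Y_*+\frac12(1+\Pi_*^2)$, we find
$$n^\circ:=-\dot q^\circ=\bar v\,q^\circ\,\frac{\Pi_*^2+1-2\bar x}{2\Pi_*Y_*}>0.\tag{11}$$
Set
$$r=\frac{\dot n^\circ}{2n^\circ},\qquad\Gamma=\tilde\beta sY_*-\gamma,\qquad\kappa=\tfrac12n^\circ_0.$$
Let $\nu^*$ be a relaxed minimizer of the limit problem with $\Psi(M_T)$ replaced by $\mu M_T$. Its endpoint is free, so the maximum principle shows that it is carried by the minimizers of $h_t$. It is a relaxed extremal for $\Psi$ itself when
$$b_0=M_T^*-\mu/(2K^b),\tag{12}$$
provided this number is positive.

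**Lemma III.5.** *Suppose that $-\gamma<r<\Gamma$ on $[0,T]$, and that for some $\tau\in(0,T)$*
$$\int_\tau^T\exp\Big(2\int_\tau^t\Gamma\Big)dt>\frac{q^\circ_\tau}{n^\circ_\tau}.\tag{13}$$
*Then $q=q^\circ$ on $[0,\tau]$, and $W=(\gamma+r)/(\tilde\beta s)\in(0,Y_*)$ almost everywhere there. Thus $\nu_t^*$ gives positive weight to both modes for almost every $t\le\tau$.*

*Proof.* Let $n=-\dot q=2\kappa e^{2\xi^*}$, $d=q-q^\circ$ and $\omega=\log(n^\circ/n)$. Then $\omega_0=0$, and $\dot d=n^\circ-n$ has the sign of $\omega$. By (10),
$$\dot\omega=2(r+\gamma-\tilde\beta sW)$$
is positive where $d>0$ and negative where $d<0$. So the product $d\cdot\omega$ starts at zero, is nondecreasing, and increases strictly on intervals where $d\neq0$.

Suppose $d(t_0)\ne0$ for some $t_0<\tau$. Then $d\cdot\omega>0$ on $(t_0,T]$. Since $d_T=-q^\circ_T<0$, both $d$ and $\omega$ are negative there. In particular $n_\tau>n^\circ_\tau$, and $\dot n\ge2\Gamma n$ on $[\tau,T]$. By (13), $q_\tau=\int_\tau^Tn>q^\circ_\tau$, which contradicts $d_\tau<0$.

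Hence $d=0$ on $[0,\tau]$. Then $\omega=0$ there too, and the formula for $W$ follows. ∎

*Proof of Theorem III.4.* Condition (6) reads $\tilde\beta(\varrho-1)>\gamma$. Since $Y_*\to\varrho-1$ as $A\downarrow\varrho$, we can choose $A_0$ in (8) with $\tilde\beta Y_*(A_0)>\gamma$. This fixes $\mu$. Next choose $\delta>0$ so small that
$$\bar x+(A_0-\bar x)e^{-\delta}>\varrho,\qquad\underline\Gamma:=\tilde\beta e^{-\delta}Y_*(A_0)-\gamma>0,$$
and put $\bar v=\delta/T$. Then (8) and $\Gamma\ge\underline\Gamma$ hold on $[0,T]$.

As $T\to\infty$, (11) gives $r=O(1/T)$ and $q^\circ/n^\circ=O(T)$, uniformly in $t$. Lemma III.5 therefore applies with $\tau=T-O(\log T)$. On $[0,\tau]$ the weight of mode 0 is $(\Gamma-r)/(\Gamma+\gamma)$, which is bounded below by a positive constant independent of $T$. Hence $M_T^*\to\infty$, and (12) defines a positive budget for large $T$.

Part (a) is Proposition II.1. For (b), the idea is that an ordinary extremal close to the limit can switch between the modes at most once on $[0,\tau]$, so it cannot imitate their mixture. Appendix I proves this, including the statement about neighborhoods. It uses only Lemma III.5 and (12).

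For (c), suppose that the variation of $(x,y)$ stays bounded along a subsequence of a minimizing sequence. Along a further subsequence, $(x,y)$ converges pointwise by Helly's theorem, $(z,v)$ converges weakly, and the states converge uniformly. The dynamics are affine in $(z,v)$ and $\Phi$ is convex. The limit is therefore an SMFE, contradicting (b). ∎

The gain from switching does not vanish with the size of the outbreak.

**Proposition III.6.** *Fix parameters as constructed above. For an integer $N\ge1$, let*
$$\mathrm{gap}_N=\inf\{J(\theta):\operatorname{Var}_{[0,\tau]}x\le N\}-\inf J.$$
*As $(\varepsilon,1/K^v)\to0$, $\mathrm{gap}_N$ converges to a number between $C^{-1}N^{-2}$ and $CN^{-2}$, where $C$ does not depend on $N$.*

The proof is in Appendix II.

## IV. Example Study

We check Lemma III.5 by hand for the following values from the experiments of [1], with any $V>\bar v$.

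| Parameter | Value |
|---|---|
| $T,\ \beta,\ \gamma,\ c$ | $70,\ 0.5,\ 0.08,\ 1$ |
| $\bar x,\ \bar y,\ \bar z,\ \bar v$ | $0.8,\ 0.6,\ 0.95,\ 0.02$ |
| $m^{\mathsf S},\ m^{\mathsf I},\ m^{\mathsf R},\ m^v$ | $0.1,\ 0.2,\ 0.1,\ 0.5$ |
| $K^{\mathsf I},\ K^{\mathsf R},\ K^b$ | $0.1,\ 0.1,\ 1$ |

The choice $K^{\mathsf S}=0.1$ of [1] gives $\varrho=0.6<\bar x$. By Theorem III.3(ii), small outbreaks then admit a continuous SMFE under every budget.

Now take $K^{\mathsf S}=1/4000$, so that restricting susceptibles costs mainly money. Then $\varrho=12$ and $\tilde\beta=0.025$. With $\mu=0.118$,
$$A=0.8+47.2s,\qquad Y_*=\sqrt{143.4-94.4s}\in[7,10.96],\qquad\Pi_*\in[1.04,5],$$
and (8) holds on $[0,70]$. Writing $w=\Pi_*^2-0.6$, differentiation of (11) gives
$$r=-0.01\Big(1+\frac{1.2}{w}+\frac{2\Pi_*}{Y_*}+\frac{w}{2Y_*^2}\Big).$$
Bounding term by term, the bracket is less than $5.2$. It is also at least $1+1.2/\Pi_*^2+2\Pi_*/11>1.6$. The function $\Gamma$ decreases in time, with $\Gamma_{30}>0.05$, $\Gamma_{60}>0$ and $\Gamma_{70}>-0.013$. Hence $-\gamma<r<\Gamma$.

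For $\tau=10$, the right side of (13) is below $220$. The interval $[30,60]$ alone contributes more than $30e^2>221$ to the left side. Finally, $M_T^*\ge m^v(1-e^{-1.4})>0.37$, so (12) gives $b_0>0$.

With this budget and $\kappa=n_0^\circ/2\approx1.74\cdot10^{-4}$, Appendix I shows that there is no SMFE for small $\varepsilon$ and large $K^v$. Initially, the limiting optimum spends about 70% of its time at $(\lambda^{\mathsf S},\lambda^{\mathsf I})=(0,0.6)$ and 30% at $(1,0.35)$.

We have not quantified how small $\varepsilon$ must be. Neither conclusion of this section is claimed at the value $\varepsilon=0.05$ used in [1].

## V. Conclusions and Future Directions

In the regimes of Theorem III.3, the government has an optimal policy whether or not its Hamiltonian is convex. A binding budget can change this by moving the effective target $A$ into the interval (8). For small outbreaks with a large vaccination weight, the threshold for robust nonexistence is $K^{\mathsf I}(\bar\lambda^{\mathsf I})^2=K^{\mathsf S}$.

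Three questions remain open. First, the borderline values $\varrho=\bar x$ and, under a binding budget, $\varrho=1$ are not covered. Second, we do not know the threshold for large outbreaks or waning immunity. Third, incidence is proportional to $y(x-ky)_+$, which is concave in $y$ where it is positive. Strong self-protection might therefore reward alternation even under a slack budget.

## Appendix I. Proof of Theorem III.4(b)

Fix parameters for which Lemma III.5 applies and (12) holds. If the claim fails, there is a sequence of problems, each having an ordinary extremal, along which $\varepsilon\to0$, $K^v\to\infty$, and the other parameters converge to the fixed ones. We suppress the index of the sequence.

**Step 1. Convergence.** By Proposition III.1 and (2), the functions $i,k,u,Q$ tend to zero, $v\to\bar v$ and $s\to e^{-\bar vt}$, all uniformly. Along a subsequence, $\mu$ converges, $(\xi,\varphi,q)$ converge uniformly, and $(x,y,z)$ converge as relaxed controls.

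The equations for $\xi$, $M$ and $q$ pass to the limit. So does the minimum condition, because the $(x,y,z)$-dependent part of $H$ converges uniformly. The limit is thus a relaxed extremal of the limit problem. By (7), its triple $(\xi,q,\mu)$ is the one constructed before Lemma III.5.

**Step 2. Reduction to two modes.** From now on $t\in[0,\tau]$. The coefficients of $G$ converge uniformly to those of the tie (9). Hence every minimizer of $G$ is uniformly close to one of the two modes.

The $x$-derivative of (9) equals $\frac12(\Pi_*^2-1)>0$ at mode 0, and the negative of this at mode 1. Far enough along the sequence, every minimizer therefore lies on the edge $x=ky$ or the edge $x=1$ of the trapezoid. These correspond to $\zeta=0$ and $\zeta=1$. On each edge $G$ is a strictly convex quadratic, minimized respectively at $y^{(0)}$ and at
$$y^{(1)}=\frac{K^{\mathsf I}\hat y-P-2kQ}{K^{\mathsf I}-2kP-2k^2Q}.$$
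Both values lie in $(0,1)$. So for almost every $t$ the extremal uses $(\zeta,y)=(j,y^{(j)})$ for some $j=j_t\in\{0,1\}$.

**Step 3. The switching function.** Let $X=(s,\xi,u,\varphi,q,-Q)$, and let $H^j(t,X,z,v)$ be $H$ evaluated at $(\zeta,y)=(j,y^{(j)})$. Since $\partial_yH=0$ there at fixed $\zeta$, the extremal satisfies
$$\dot X=\mathcal J\nabla_XH^{j_t},$$
where $\mathcal J$ is the standard symplectic matrix.

The function $\sigma=H^1-H^0$ does not depend on $(z,v)$. The minimum condition forces $j=0$ where $\sigma>0$, and $j=1$ where $\sigma<0$. Because $\nabla_X\sigma\cdot\mathcal J\nabla_X\sigma=0$, the derivative
$$\dot\sigma=\partial_t\sigma+\nabla_X\sigma\cdot\mathcal J\nabla_XH^j=:L(t,X,z,v)$$
is the same for both values of $j$.

Near the limiting arc, $L$ is smooth in its arguments, in $\mu$ and in the parameters, up to and including $\varepsilon=0$. It does not involve $K^v$. Since $X,z,v$ are Lipschitz in time, so is $\dot\sigma$.

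**Step 4. The second derivative.** At $\varepsilon=0$, $\sigma$ and $L$ reduce to
$$\Sigma(s,q)=\tfrac12K^{\mathsf S}\big[1+\varrho^2-2A-(\varrho-\Pi)^2\big],\qquad L^0=-vs\,\partial_s\Sigma-2\kappa e^{2\xi}\,\partial_q\Sigma,$$
where $\Pi=\tilde\beta sq/K^{\mathsf S}$. The function $L^0$ depends only on $(s,\xi,q,v)$. The time derivatives of the remaining arguments of $L$ are bounded, and $\dot v\to0$. In mode $j$, uniformly,
$$(\dot s,\dot q,\dot\xi)=\big(-\bar vs,\ -n^\circ,\ \tilde\beta s\,jY_*-\gamma\big)+o(1).$$

Along the limiting arc, $\Sigma$ vanishes identically, and hence so does $L^0$. The velocity of that arc is $(-\bar vs,\,-n^\circ,\,\tilde\beta sW-\gamma)$. Subtracting the time derivative of $L^0$ along the arc from $\ddot\sigma$ leaves
$$\ddot\sigma=\partial_\xi L^0\cdot\tilde\beta s\,(jY_*-W)+o(1).$$
On the arc, $\partial_q\Sigma=\tilde\beta sY_*$, so $\partial_\xi L^0=-2n^\circ\tilde\beta sY_*$. Consequently
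$$\ddot\sigma=2n^\circ(\tilde\beta s)^2Y_*\,(W-jY_*)+o(1)\tag{14}$$
almost everywhere, with a uniform error. By Lemma III.5, $W$ and $Y_*-W$ are bounded away from zero on $[0,\tau]$. Far enough along the sequence, $\ddot\sigma>0$ in mode 0 and $\ddot\sigma<0$ in mode 1.

**Step 5. Contradiction.** We now have $\sigma\ddot\sigma\ge0$ almost everywhere, so $\sigma^2$ is convex. Its zero set is therefore an interval or empty. Since $\ddot\sigma\ne0$ almost everywhere, this set contains at most one point.

Hence $j_t$ is almost everywhere constant on $[0,\tau/2]$ or on $[\tau/2,\tau]$. Pass to a subsequence on which the half-interval and the constant $j$ are fixed. The limit of the equation for $\xi$ gives $W=jY_*$ on that half-interval. This contradicts $0<W<Y_*$. ∎

## Appendix II. Proof of Proposition III.6

Policies of bounded cost satisfy $\|v-\bar v\|_{L^2}^2\le C/K^v$. Uniformly over such policies, (2) gives
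$$J(\theta)=J^0(x,y,z)+\tfrac12K^v\|v-\bar v\|_{L^2}^2+o(1).$$
The choice $v=\bar v$ is always available, so both infima in $\mathrm{gap}_N$ converge to the corresponding infima of $J^0$. The unconstrained one equals $J^0(\nu^*)$. It remains to estimate (7). As $|\Delta|\le\beta T$, its second term is comparable to $\|\Delta\|_{L^2}^2$.

**Upper bound.** Divide $[0,\tau]$ into $\lceil N/2\rceil$ equal cells. On each cell, play mode 0 and then mode 1, each for the total time that $\nu^*$ assigns to it there, and use the minimizing $z$. The variation of $x$ on $[0,\tau]$ is at most $N$. After $\tau$ follow $\nu^*$, which ordinary controls approximate at arbitrarily small extra cost.

The first term of (7) vanishes. The difference between the indicator of mode 1 and its weight under $\nu^*$ has a primitive of size $O(1/N)$. Integration by parts then gives $\|\Delta\|_\infty+|M_T-M_T^*|\le C/N$. Since $\Psi'$ is Lipschitz, the other two terms are at most $C/N^2$.

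**Lower bound.** Let $\operatorname{Var}_{[0,\tau]}x\le N$, and divide $[0,\tau]$ into $8N$ cells of length $l=\tau/(8N)$. On at least $4N$ of them, $x$ oscillates by at most $1/4$.

On such a cell $I=[t_1,t_2]$ there is $j\in\{0,1\}$ with $|x-j|\le5/8$ throughout. Hence $x(1-x)\ge\frac38|x-j|$, and (9) gives
$$\int_I|xY-jY_*|^2\,dt\le CE_I,\qquad E_I:=\int_I\big(h_t(\theta_t)-\min h_t\big)\,dt.$$
Now write
$$\dot\Delta=\tilde\beta s\,(jY_*-W)+\tilde\beta s\,(xY-jY_*).$$
The first term has constant sign on $I$ and is bounded away from zero. Multiplying by $(t-t_1)(t_2-t)$, integrating by parts and applying the Cauchy–Schwarz inequality, we obtain
$$l^3\le C\big(l^{3/2}\|\Delta\|_{L^2(I)}+l^{5/2}E_I^{1/2}\big).$$
Therefore $\|\Delta\|_{L^2(I)}^2+E_I\ge l^3/C$. Summing over these $4N$ cells shows that (7) is at least $C^{-1}N^{-2}$. ∎
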